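# The missing square root: GMRES acceleration of the optimized HSS iteration for the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Poisson equation in div-grad form, the Hermitian/skew-Hermitian splitting (HSS) iteration with its optimal parameter $\alpha^*\asymp h^{-1/2}$ needs about $\alpha^*\log(1/\tau)$ steps to reach a tolerance $\tau$. We ask how much GMRES gains with this preconditioner, in exact arithmetic and for the worst initial residual. For finite differences on a box and fixed $\tau$, the count remains of order $h^{-1/2}$, so the customary additional square root never appears. The gain lies in the dependence on $\tau$. On the unit interval, the residual after $n$ steps, $\alpha^*\le n=O(\alpha^*)$, follows the exponential factor of the Bessel function $J_n(\alpha^*)$ up to lower-order factors. Every fixed tolerance is then reached within $(1+o(1))\alpha^*$ steps. In dimension $d\ge2$ we work at the continuous level and assume simple, polynomially separated eigenvalues obeying Weyl's law with the usual remainder, as is true for almost every box. As $\alpha\to\infty$ and $\tau\to0$ with $\log(1/\tau)=o(\alpha^d)$, the count is asymptotic to an explicit multiple of $|\Omega|^{1/d}\alpha\,(\log(1/\tau))^{1-1/d}$. The one-dimensional formula reproduces published iteration counts to within one step.

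*AMS subject classification:* 65F10, 65N22, 41A10.

*Key words:* HSS iteration, saddle-point problems, GMRES, superlinear convergence, Bessel functions

## 1 Introduction.

Writing the Poisson equation as a first-order system leads to the saddle-point problem

$$
\mathcal A\begin{bmatrix}u\\ p\end{bmatrix}\equiv\begin{bmatrix}I&B^*\\-B&O\end{bmatrix}\begin{bmatrix}u\\ p\end{bmatrix}=\begin{bmatrix}0\\-g\end{bmatrix},\tag{1.1}
$$

where $B$ is the divergence or a full-rank discretization of it. The HSS iteration [1] applies to such systems and also supplies a preconditioner for them [6, 13]. Benzi, Gander and Golub [5] optimized its parameter for (1.1). They found $\alpha^*\asymp h^{-1/2}$ and the convergence factor $1-O(h^{1/2})$. They also showed that a very small parameter makes GMRES converge in two steps, although the inner systems then become harder.

One observation in [5] was left unexplained. Krylov acceleration often takes the square root of an iteration count, which would give $h^{-1/4}$ for GMRES preconditioned with $\alpha^*$. The authors remark that this is "not quite obtained": their one-dimensional counts grow roughly like $h^{-0.38}$. We determine the law behind these numbers.

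Let $n_\tau$ be the worst-case number of GMRES steps. For finite differences on a box and fixed $\tau$, we show that $n_\tau\asymp h^{-1/2}$ (Corollary 3.3). The main results are sharper. On the unit interval, when $\log\log(1/h)\ll\log(1/\tau)\ll h^{-1/2}$,

$$
n_\tau=\alpha^*+\left(\tfrac12+o(1)\right)\bigl(3\log(1/\tau)\bigr)^{2/3}(\alpha^*)^{1/3}
$$

(Theorem 3.5 and Corollary 3.6). The apparent exponent $0.38$ is thus a mixture of $1/2$ and $1/6$. In $d\ge2$ dimensions, at the continuous level and under the spectral assumptions (3.7), GMRES replaces the factor $\log(1/\tau)$ of the stationary iteration by an explicit multiple of $(\log(1/\tau))^{1-1/d}$ (Theorem 3.9 and Corollary 3.10).

That eigenvalues on a circle obstruct polynomial acceleration is known for optimal SOR [14]. Zhang and White [15] construct a slow example for GMRES-accelerated ADMM, and they also observe no square-root gain for HSS in their experiments. Bounds for other preconditioned iterations in terms of Laplace eigenvalues are given in [9].

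The closest work is the potential theory of superlinear convergence of Beckermann and Kuijlaars [4], extended to rational Krylov spaces in [2]. Our exponents have the form predicted by that theory. Its results concern $n$th roots of residuals, however, and do not resolve the range $\log(1/\tau)=o(n)$, which contains all fixed tolerances and all powers of $h$. Beckermann and Helart [3] prove nonasymptotic upper bounds. What we add are the explicit laws for HSS and nonasymptotic lower bounds on the discrete spectrum that match the upper bounds in this range.

## 2 GMRES with the HSS preconditioner.

Let $\mathcal H$ and $\mathcal S$ be the Hermitian and skew-Hermitian parts of $\mathcal A$, and let $\alpha\ge2$. The preconditioner, applied exactly, is $\mathcal M=\frac1{2\alpha}(\alpha I+\mathcal H)(\alpha I+\mathcal S)$. With right preconditioning, the $n$th GMRES residual is the shortest vector $P(\mathcal G)r_0$ with $\deg P\le n$ and $P(1)=1$, where

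$$
\mathcal G=I-\mathcal A\mathcal M^{-1}=(\alpha I-\mathcal H)(\alpha I-\mathcal S)(\alpha I+\mathcal S)^{-1}(\alpha I+\mathcal H)^{-1}.
$$

Let $0<k_1<k_2<\cdots$ be the distinct singular values of $B$. At the continuous level, the $k_j^2$ are the eigenvalues of $-\Delta$. Put

$$
\omega=\frac{\alpha-1}{\alpha+1},\qquad \varphi(k)=2\arctan\frac k\alpha,\qquad s(k)=\cos^2\frac{\varphi(k)}2=\frac{\alpha^2}{\alpha^2+k^2},\qquad s_j=s(k_j).
$$

Each pair of singular vectors spans an invariant plane, on which $\mathcal G$ acts as

$$
G(k)=\begin{bmatrix}\alpha-1&0\\0&\alpha\end{bmatrix}\begin{bmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{bmatrix}\begin{bmatrix}\alpha+1&0\\0&\alpha\end{bmatrix}^{-1}.
$$

Hence $\|G\|\le1$ and $\|G^{-1}\|\le1/\omega$. The Cayley–Hamilton theorem gives

$$
G+\omega G^{-1}=(1+\omega)(2s-1)I.\tag{2.1}
$$

Let $R_n$ be the supremum of $\|r_n\|/\|r_0\|$ over all $r_0$ in the orthogonal sum of these planes, and let $n_\tau=\min\{n:R_n\le\tau\}$. This class of residuals contains $(0,-g)$, which comes from a zero initial guess. If $B$ is square, it contains every residual.

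In general there is also the space $\ker B\times\{0\}$, on which $\mathcal G=\omega I$. The extra factor $(\lambda^r-\omega^r)/(1-\omega^r)$ in $P(\lambda)$, with $r=\lceil\alpha\rceil$, removes it. Since $\omega^r\le e^{-2}$, this costs at most $r$ further steps and a factor $4/3$ in the upper bounds below.

Although $\mathcal G$ is not normal, $R_n$ is governed by the real approximation problem

$$
\varepsilon_m=\inf\Bigl\{\sup_j|q(s_j)|:\ \deg q\le m,\ q(1)=1\Bigr\}.
$$

**Lemma 2.1.** *For $n=2m$ we have $e^{-n/(\alpha-1)}\varepsilon_m\le R_n\le\varepsilon_m$. The lower bound already holds for residuals of the form $(0,-g)$.*

*Proof.* Given an admissible $q$, let

$$P(\lambda)=\lambda^m q\Bigl(\frac12+\frac{\lambda+\omega/\lambda}{2(1+\omega)}\Bigr).$$

Then $P(1)=1$, and $P(G)=q(s)G^m$ by (2.1). This proves the upper bound.

For the lower bound we choose weights by duality, as in [10]. Suppose first that there are finitely many $k_j$ and that $\varepsilon_m>0$. By the Hahn–Banach theorem there are $c_j$ with $\sum|c_j|=1/\varepsilon_m$ and $q(1)=\sum c_jq(s_j)$ whenever $\deg q\le m$. Take $r_0=\sum|c_j|^{1/2}(0,p_j)$, where $p_j$ is a unit singular vector for $k_j$.

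We have $(G^0)_{22}=1$ and $G_{22}=2s-1$. By (2.1), for every integer $i$ the entry $(G^i)_{22}$ is a polynomial in $s$ of degree at most $|i|$, equal to $1$ at $s=1$. Thus, for any admissible $P$, the polynomial $q=(G^{-m}P(G))_{22}$ has degree at most $m$ and $q(1)=1$. Moreover $|q(s_j)|\le\omega^{-m}\|P(G(k_j))e_2\|$. By Cauchy–Schwarz,

$$
\|P(\mathcal G)r_0\|^2\ge\omega^{2m}\sum|c_j|\,|q(s_j)|^2\ge\frac{\omega^{2m}}{\sum|c_j|}=\omega^{2m}\varepsilon_m^2\|r_0\|^2.
$$

Finally, $\omega\ge e^{-2/(\alpha-1)}$.

For infinitely many $k_j$, apply this to the first $J$ and let $J\to\infty$. The norms $\max_{j\le J}|q(s_j)|$ converge uniformly on bounded sets of polynomials of degree at most $m$, so the corresponding values of $\varepsilon_m$ converge. ∎

With left preconditioning, the $2\times2$ blocks also satisfy (2.1) and the same norm bounds, and their $(2,2)$ entry is $s-\omega(1-s)$. The same proof applies, so all our estimates also hold for the preconditioned residuals of that method.

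## 3 Analysis at the discrete and continuous levels.

We begin with two estimates that hold in every dimension. Let $\nu(k)$ be the number of $k_j\le k$, and set

$$
D(y)=2\sum_{k_j<y}\operatorname{arccosh}\frac y{k_j}=2\int_0^y\frac{y\,\nu(k)\,dk}{k\sqrt{y^2-k^2}}.\tag{3.1}
$$

This is the price of deflating the frequencies below $y$. A bound of the following shape, with a very large universal constant, is Corollary 1.6 of [3]. We give a short proof with a small explicit factor, using the classical truncation behind Faber polynomials.

**Lemma 3.1.** *For $n=2m$ and every $y>0$,*

$$
\varepsilon_m\le\Bigl(6+4\min\bigl\{\sqrt{\nu(y)},\,\log(m+1)\bigr\}\Bigr)\exp\Bigl(-n\operatorname{arcsinh}\frac y\alpha+D(y)\Bigr).
$$

*Proof.* The map $s=s(y)(1+\zeta)^2/(4\zeta)$ takes the unit disk onto the complement of $[0,s(y)]$, that is, onto $k^2\in\mathbb C\setminus[y^2,\infty)$. It satisfies

$$
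\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr)^2=\frac{y^2-k^2}{\alpha^2+y^2}.
$$

The point $k=0$ corresponds to $\zeta_0=\exp(-2\operatorname{arcsinh}(y/\alpha))$. If $k_j<y$ corresponds to $\zeta_j$, then

$$
\frac{|\zeta_0-\zeta_j|}{1-\zeta_0\zeta_j}=\frac{y-\sqrt{y^2-k_j^2}}{y+\sqrt{y^2-k_j^2}}=e^{-2\operatorname{arccosh}(y/k_j)}.\tag{3.2}
$$

Let $b=\sum b_i\zeta^i$ be the Blaschke product with zeros $\zeta_j$, so that $|b(\zeta_0)|=e^{-D(y)}$. Let $\tilde b$ be its Taylor section of degree $m$.

On the unit circle, $|\tilde b|\le1+\log(m+1)$, by the $L^1$ bound for the Dirichlet kernel. Also, $\tilde b$ differs from the Fejér mean of $b$ by at most $\sum_{i\le m}i|b_i|/(m+1)$. This is at most $\sqrt{\nu(y)}$, because $\sum i|b_i|^2=\deg b$ by the area formula. Hence $|\tilde b|\le\Lambda:=1+\min\{\sqrt{\nu(y)},\log(m+1)\}$ on the circle.

The function $Q=\zeta^{-m}\tilde b(\zeta)+\zeta^m\tilde b(1/\zeta)$ is a polynomial in $s$ of degree at most $m$, bounded by $2\Lambda$ on $[0,s(y)]$. The difference $Q-\zeta^{-m}b$ is analytic in the disk, so it is bounded there by $2\Lambda+1$. Therefore $|Q(s_j)|\le2\Lambda+1$ for all $j$, while at $s=1$

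$$|Q|\ge X-(2\Lambda+1),\qquad X=\zeta_0^{-m}e^{-D(y)}.$$

If $X\ge4\Lambda+2$, normalizing $Q$ gives $\varepsilon_m\le(4\Lambda+2)/X$. Otherwise this inequality follows from $\varepsilon_m\le1$. ∎

**Lemma 3.2.** *Suppose that $k_1\le\Gamma$, that $k_{j+1}-k_j\le2\Gamma$ for all $j$, and that $\sup_jk_j\ge\alpha^2/\Gamma$. Then, for even $n$,*

$$
e^{-n/(\alpha-1)}\cos\frac{n\Gamma}\alpha\le R_n\le\frac1{\cosh\bigl(n\operatorname{arcsinh}(k_1/\alpha)\bigr)},
$$

*the lower bound being valid for $n\le\pi\alpha/(2\Gamma)$.*

*Proof.* The upper bound comes from the Chebyshev polynomial of $[0,s_1]$.

For the lower bound, note that $\varphi'\le2/\alpha$ and $\pi-\varphi(k)\le2\alpha/k$. So every point of $[0,\pi]$ lies within $2\Gamma/\alpha$ of some $\varphi(k_j)$. We may take $q$ real. Then $T(\varphi)=q(\cos^2(\varphi/2))$ is an even trigonometric polynomial of degree at most $m$, and $|T|$ has a maximum of size at least $1$ at some $\varphi_*\in[0,\pi]$. M. Riesz's lemma [7] states that $|T(\varphi)|\ge|T(\varphi_*)|\cos m(\varphi-\varphi_*)$ for $|\varphi-\varphi_*|\le\pi/(2m)$. Hence $\varepsilon_m\ge\cos(n\Gamma/\alpha)$, and Lemma 2.1 applies. ∎

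**Corollary 3.3.** *Consider the standard finite difference scheme on a fixed box, with a Dirichlet or Neumann condition on each face, not all Neumann. If $\alpha\to\infty$ and $\alpha=O(h^{-1/2})$, then $n_\tau\asymp\alpha$ for each fixed $\tau\in(0,1)$. In particular, $n_\tau\asymp h^{-1/2}$ for $\alpha=\alpha^*$.*

*Proof.* The singular values are the Euclidean lengths of vectors whose coordinates run through the one-dimensional frequencies. These have bounded gaps and extend from $O(1)$ to order $1/h$. Raising one coordinate at a time shows that Lemma 3.2 applies with $\Gamma$ independent of $h$. Also $k_1$ is bounded below. ∎

We now turn to the unit interval, with a Neumann condition at one end and a Dirichlet condition at the other, as in [5, §4]. Let $h=1/(N+1)$, and let $hB$ be the $N\times N$ bidiagonal matrix with entries $1$ and $-1$. Then

$$
k_j=\frac2h\sin\xi_j,\qquad \xi_j=\frac{(2j-1)\pi}{2(2N+1)},\qquad j=1,\dots,N.\tag{3.3}
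$$

For $n\ge a>0$ define

$$
E_a(n)=\int_a^n\frac{\sqrt{n^2-\rho^2}}\rho\,d\rho=n\operatorname{arccosh}\frac na-\sqrt{n^2-a^2}.\tag{3.4}
$$

This is the exponent in Debye's approximation $J_n(a)\approx(2\pi\sqrt{n^2-a^2})^{-1/2}e^{-E_a(n)}$; see [12]. The lower bound will come from an associated Legendre function, which is a polynomial analogue of $J_n$. Below, $K\ge1$ is fixed, and $c$ and $C$ denote positive constants that may depend on $K$.

**Lemma 3.4.** *Let $n\ge2$ and $l$ be even, with $\lambda:=\sqrt{l(l+1)}\ge10n$. Put $W(\rho)=P_l^n\bigl(\sqrt{1-\rho^2/\lambda^2}\bigr)$. If $n/(2K)\le a\le n$, then*

$$
\max_{0\le\rho\le\lambda}|W(\rho)|\le C\,(1+E_a(n))^{1/6}\exp\bigl((1+n^2/\lambda^2)E_a(n)\bigr)\,|W(a)|.
$$

*Proof.* Substitute $\rho=\lambda\operatorname{sech}t$ with $t\le0$, and regard $W$ as a function of $t$. Legendre's equation becomes $W''=QW$, where $Q=n^2-\rho^2$ is decreasing. Let $t_0\le t_*$ correspond to $\rho=a$ and $\rho=n$. On $(-\infty,t_*]$ the function $Q$ is concave. On $|t-t_*|\le1$ we have $-Q'\asymp n^2$.

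Choose the sign so that $W>0$ near $-\infty$. Then $W$ and $W'$ are positive up to $t_*$. The function $w=W'/W$ satisfies $w'=Q-w^2$, and $w=n+O(e^{2t})$ as $t\to-\infty$. We claim that

$$
w\le\beta:=\sqrt Q+\frac1{4(t_*-t)}\qquad(t<t_*).\tag{3.5}
$$

This holds near $-\infty$. Concavity and $Q(t_*)=0$ give $-(t_*-t)Q'\le Q$, that is, $-(\sqrt Q)'\le\sqrt Q/(2(t_*-t))$. It follows that $\beta'>Q-\beta^2$, so $w$ cannot cross $\beta$.

Put $\sigma=n^{-2/3}$ and $t_1=t_*-\sigma$. We integrate (3.5) if $t_0<t_1$, and use monotonicity otherwise. In both cases

$$
W(t_1)\le\Bigl(1+\frac{t_*-t_0}\sigma\Bigr)^{1/4}\exp\Bigl(\int_{t_0}^{t_*}\sqrt Q\,dt\Bigr)W(t_0).
$$

Since $dt=d\rho/(\rho\sqrt{1-\rho^2/\lambda^2})$, the integral is at most $(1+n^2/\lambda^2)E_a(n)$, and $t_*-t_0\le2\log(n/a)$. Also $E_a(n)\ge cn(\log(n/a))^{3/2}$, because $n/a$ is bounded. Hence $(t_*-t_0)/\sigma\le CE_a(n)^{2/3}$.

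It remains to bound $|W|$ by $CW(t_1)$ for $t\ge t_1$. By (3.5), $\sigma W'(t_1)\le CW(t_1)$. On $[t_1,t_*+\sigma]$ we have $|Q|\le C\sigma^{-2}$, so Gronwall's inequality gives $|W|+\sigma|W'|\le CW(t_1)$ there. At $t_*+\sigma$ we have $-Q\ge c\sigma^{-2}$. From that point on, Sonin's function $W^2+(W')^2/(-Q)$ is nonincreasing, because $-Q$ increases. ∎

**Theorem 3.5.** *Consider the discretization (3.3), with $h\le h_0(K)$ and $2\le\alpha\le Kh^{-1/2}$. Let $n$ be even with $\alpha\le n\le K\alpha$, and put $E=E_\alpha(n)$. Then*

$$
\frac{c\,e^{-E}}{(1+E)^{1/6}\log(1/h)}\le R_n\le C\log(1/h)\,e^{-E}.
$$

*Proof. Upper bound.* We may assume $n>\alpha$. Take $y=\sqrt{n^2-\alpha^2}$, so that $n\operatorname{arcsinh}(y/\alpha)-y=E$. Put $L=1+h^2y^2/4$. Since $\arcsin x\le x(1+x^2)$ on $[0,1]$, every $k_j<y$ satisfies $k_j\ge(j-\frac12)\pi/L$.

Consider $\cos(Lk)\exp(-L\sqrt{y^2-k^2})$ as a function of $k^2\in\mathbb C\setminus[y^2,\infty)$. It is bounded by $1$, because $\operatorname{Re}\sqrt{y^2-k^2}\ge|\operatorname{Im}k|$. It is therefore dominated by the Blaschke product of its zeros $k=(j-\frac12)\pi/L<y$. Evaluating at $k=0$ and using (3.2), we obtain

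$$
D(y)\le2\sum_{(j-1/2)\pi<Ly}\operatorname{arccosh}\frac{Ly}{(j-\frac12)\pi}\le Ly=y+O(1).
$$

Lemmas 2.1 and 3.1 now give the upper bound.

*Lower bound.* With $k=(2/h)\sin\xi$, the function $\cos((2N+1)\xi)/\cos\xi$ is a polynomial of degree $N$ in $k^2$. It equals $1$ at $k=0$ and vanishes at the $k_j$. Lagrange interpolation therefore gives, for every polynomial $F$ of degree less than $N$ in $k^2$,

$$
F(0)=\sum_j\ell_jF(k_j),\qquad|\ell_j|=\frac{2\cos^2\xi_j}{(2N+1)\sin\xi_j}\le\frac2{2j-1}.\tag{3.6}
$$

In Lemma 3.4 take $l=2N-2$ and

$$
\rho(k)=\lambda\sqrt{\frac{\alpha^2+k^2}{\alpha^2+4h^{-2}}},\qquad a=\rho(0)=\alpha(1-O(h))<\alpha.
$$

Let $n=2m$. Up to sign, $P_l^n(z)=(1-z^2)^m(d/dz)^nP_l(z)$. Hence $W(\rho(k))$ is a polynomial of degree $N-1$ in $k^2$ that is divisible by $(\alpha^2+k^2)^m$. We may thus apply (3.6) to $F(k)=W(\rho(k))\,q(s(k))$ for any admissible $q$. This yields

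$$
|W(a)|\le C\log(1/h)\,\max|W|\cdot\max_j|q(s_j)|.
$$

We have $E_a(n)=E+O(\alpha h)$ and $E_a(n)\,n^2/\lambda^2=O(n^3h^2)$, and both error terms are bounded. Lemma 3.4 gives the asserted lower bound for $\varepsilon_m$. Since $n/(\alpha-1)\le2K$, Lemma 2.1 transfers it to $R_n$. ∎

The optimal stationary parameter of [5, Theorem 3.8] is $\alpha^*=k_{\max}/\sqrt{2k_{\max}-1}$, where $k_{\max}=\pi/h$. Thus $\alpha^*\sim\sqrt{\pi/(2h)}$.

**Corollary 3.6.** *Consider (3.3) with $\alpha=\alpha^*$, and let $h\to0$. For fixed $\tau\in(0,1)$,*

$$
1-e\tau\le\liminf\frac{n_\tau}{\alpha^*}\le\limsup\frac{n_\tau}{\alpha^*}\le1.
$$

*If instead $\log(1/\tau)/\log\log(1/h)\to\infty$ and $h^{1/2}\log(1/\tau)\to0$, then*

$$
n_\tau=\alpha^*+\left(\tfrac12+o(1)\right)\bigl(3\log(1/\tau)\bigr)^{2/3}(\alpha^*)^{1/3}.
$$

*Proof.* For fixed $\delta>0$, the exponent $E_\alpha((1+\delta)\alpha)$ is a positive multiple of $\alpha$. Theorem 3.5 therefore gives the upper limit.

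Lemma 3.2 applies with $\Gamma=\pi/(2-h)$, since $k_N\sim2/h$ and $\alpha^2/\Gamma\sim1/h$. For even $n\sim t\alpha$ with $0<t<1$, it gives $\liminf R_n\ge e^{-t}\cos(\pi t/2)\ge(1-t)/e$. This proves the lower limit.

For the last assertion, Theorem 3.5 gives $\log(1/R_n)=E+O(\log(2+E)+\log\log(1/h))$. Moreover $E_\alpha((1+\delta)\alpha)\sim\frac{2\sqrt2}3\alpha\delta^{3/2}$ as $\delta\to0$. Solve for $\delta$ and use the monotonicity of $R_n$. ∎

For a bounded domain $\Omega\subset\mathbb R^d$ with $d\ge2$, we work at the continuous level. As in [5], only the frequencies $k_j\le k_{\max}$ are retained. We assume $\alpha^2/K\le k_{\max}\le\infty$, which covers $\alpha=\alpha^*$, because then $k_{\max}\sim2\alpha^2$.

Let $v_d$ be the volume of the unit ball and $c_\Omega=v_d|\Omega|/(2\pi)^d$. From now on, $\nu$ counts the distinct frequencies before truncation. We assume that, for some $C_0,c_0,b_0>0$,

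$$
|\nu(k)-c_\Omega k^d|\le C_0k^{d-1}\quad(k>0),\qquad k_{j+1}-k_j\ge c_0(1+k_j)^{-b_0}.\tag{3.7}
$$

Constants may now also depend on $d$ and on the data in (3.7).

These assumptions hold for the Dirichlet problem on a box with sides $L_i$ whenever $|\sum z_iL_i^{-2}|\ge c|z|^{-C}$ for all nonzero integer vectors $z$. Indeed, the eigenvalues $\pi^2\sum j_i^2L_i^{-2}$ are then simple and polynomially separated, and the first estimate is elementary lattice point counting. Almost every box qualifies, as does the rectangle with sides $1$ and $2^{1/4}$.

Write $I_j=\int_0^{\pi/2}\sin^j\theta\,d\theta$, and put

$$
\gamma=2c_\Omega I_{d-1}=\frac{v_{d-1}|\Omega|}{d\,(2\pi)^{d-1}},\qquad\Psi(b)=d\gamma\,b^{d-1}\sqrt{\alpha^2+b^2}.
$$

Given $n=2m$, define $y$ and $E$ by

$$
\Psi(y)=n,\qquad E=n\operatorname{arcsinh}\frac y\alpha-\gamma y^d=\int_0^y\Psi'(b)\operatorname{arcsinh}\frac b\alpha\,db.\tag{3.8}
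$$

For $d=1$ and $|\Omega|=1$, these formulas reduce to (3.4). The next lemma superposes equilibrium measures of intervals, following the idea of [8, 4].

**Lemma 3.7.** *There is a density $\varrho\ge0$ on $(0,\infty)$ of mass $m$ with the following properties.*

*(a) $\varrho(t)\le dc_\Omega t^{d-1}$, with equality for $t\le y$.*

*(b) $\varrho(t)\le Cy^{d-1}(\alpha^2+y^2)/(\alpha^2+t^2)$ for $t\ge2y$.*

*(c) For every $k>0$, $\ m\log s(k)+\int\log|1-k^2/t^2|\,\varrho(t)\,dt\ge-E$.*

*Proof.* In the variable $t$, the arcsine distribution of $[0,s(b)]$ has density

$$
\mu_b(t)=\frac2\pi\,\frac{t\sqrt{\alpha^2+b^2}}{(\alpha^2+t^2)\sqrt{t^2-b^2}}\quad(t>b),\qquad\mu_b(t)=0\quad(t\le b).
$$

Set $\varrho(t)=\frac12\int_0^y\mu_b(t)\Psi'(b)\,db$. Its mass is $\Psi(y)/2=m$.

We have $\sqrt{\alpha^2+b^2}\,\Psi'(b)=d\gamma\bigl((d-1)\alpha^2b^{d-2}+db^d\bigr)$. Using $dI_d=(d-1)I_{d-2}$ and $(d-1)I_{d-2}I_{d-1}=\pi/2$, we find

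$$
\tfrac12\int_0^t\mu_b(t)\Psi'(b)\,db=dc_\Omega t^{d-1}.
$$

This proves (a). For $t\ge2y$ and $b\le y$ we have $\mu_b(t)\le\sqrt{\alpha^2+y^2}/(\alpha^2+t^2)$, which proves (b).

Finally, $s(k)(1-k^2/t^2)=(s(k)-s(t))/(1-s(t))$. The integral of the logarithm of its modulus against $\mu_b$ equals $\mathfrak g(s(k))-\mathfrak g(1)$, where $\mathfrak g$ is the Green function of the complement of $[0,s(b)]$ with pole at infinity. Since $\mathfrak g\ge0$ and $\mathfrak g(1)=2\operatorname{arcsinh}(b/\alpha)$, integration in $b$ gives (c). ∎

**Lemma 3.8.** *Assume (3.7), $k_{\max}\ge\alpha^2/K$ and $2\le y\le K\alpha$, with $\alpha$ sufficiently large. Then $\varepsilon_m\ge\exp(-E-Cy^{d-1}\log y)$.*

*Proof.* We select interpolation nodes from the spectrum and estimate their Lagrange weights. Let $M(t)=\int_0^t\varrho$. We first show that

$$
M(t)-M(u)\le\nu(t)-\nu(u)+Cy^{d-1}\qquad(0\le u\le t).\tag{3.9}
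$$

By (3.7) there is a constant $\ell$ such that $(u,u+\ell]$ contains at least $u^{d-1}$ frequencies whenever $u\ge\ell$. By Lemma 3.7(b), this exceeds the $\varrho$-mass of the interval once $u\ge C_1y$, for a suitable $C_1$. Subdividing into intervals of length $\ell$ proves (3.9) for $u\ge C_1y$. For $t\le C_1y$ it follows from Lemma 3.7(a) and (3.7). The general case follows by splitting at $C_1y$.

Go through the retained frequencies in increasing order, and select $k_j$ if fewer than $M(k_j)$ have been selected so far. Call the selected set $Z_1$ and its counting function $S$. Clearly $S\le M+1$.

For $t\le k_{\max}$, let $u$ be the last rejected frequency not exceeding $t$, or $0$ if there is none. Then $S(t)\ge M(u)+\nu(t)-\nu(u)$, so (3.9) gives $S(t)\ge M(t)-Cy^{d-1}$. By Lemma 3.7(b), the mass of $\varrho$ beyond $k_{\max}$ is $O(y^{d-1})$. Hence, for all $t$,

$$
|S(t)-M(t)|\le Cy^{d-1},\qquad\text{and}\qquad|Z_1|\ge m-Cy^{d-1}.\tag{3.10}
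$$

Fix any frequency $\kappa$ and put $f(t)=\log|1-\kappa^2/t^2|$. By the separation in (3.7), $f\ge-T$ at all other frequencies, where $T=C\log(2+\kappa)$. Let $\tilde f=\max(f,-T)$. Integrating by parts,

$$
\sum_{\kappa'\in Z_1\setminus\{\kappa\}}f(\kappa')\ge\int\tilde f\,dS\ge\int f\varrho\,dt-\int|S-M|\,|d\tilde f|.
$$

Put $t_1=\min(k_1,2)/2$. On $[t_1,\infty)$ the total variation of $\tilde f$ is $O(\log(2+\kappa))$. On $(0,t_1)$ we have $|S-M|=c_\Omega t^d$ and $|\tilde f'|\le3/t$. Together with (3.10) and Lemma 3.7(c), this gives

$$
m\log s(\kappa)+\sum_{\kappa'\in Z_1\setminus\{\kappa\}}f(\kappa')\ge-E-C_2y^{d-1}\log(2+\kappa).\tag{3.11}
$$

To offset the growth in $\kappa$, we add further nodes. Choose an integer $r=O(y^{d-1})$ with $r\ge C_2y^{d-1}+d+1$ and $|Z_1|+r>m$. The interval $(0,C_3y]$ contains at most $C(1+C_3)y^d$ points of $Z_1$, whereas $\nu(C_3y)\ge\frac12c_\Omega C_3^dy^d$ for large $C_3$. Since $d\ge2$, a sufficiently large constant $C_3$ leaves at least $r$ unselected frequencies in this interval. They lie below $k_{\max}$ when $\alpha$ is large. Let $Z_2$ consist of $r$ of them, and put $Z=Z_1\cup Z_2$.

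If $\kappa\ge2C_3y$, each $\kappa'\in Z_2$ has $f(\kappa')\ge\log(\kappa/(C_3y))$. Otherwise each $\kappa'\in Z_2\setminus\{\kappa\}$ has $f(\kappa')\ge-C\log y$. In both cases these terms sum to at least $r(\log_+(\kappa/y)-C\log y)$. Define

$$\Pi(\kappa)=s(\kappa)^m\prod_{\kappa'\in Z\setminus\{\kappa\}}\Bigl(1-\frac{\kappa^2}{\kappa'^2}\Bigr).$$

Adding the contribution of $Z_2$ to (3.11), we obtain

$$
\log|\Pi(\kappa)|\ge-E-Cy^{d-1}\log y+(d+1)\log_+(\kappa/y).
$$

For admissible $q$, the function $s(k)^{-m}q(s(k))$ is a polynomial of degree at most $m$ in $k^2$. Interpolating it at the more than $m$ points of $Z$ gives $1=\sum_{\kappa\in Z}q(s(\kappa))/\Pi(\kappa)$. Since $\sum_j\min\{1,(y/k_j)^{d+1}\}\le Cy^d$, the lemma follows. ∎

**Theorem 3.9.** *Let $d\ge2$, assume (3.7), and let $k_{\max}\ge\alpha^2/K$ with $\alpha$ sufficiently large. If $n$ is even and the number $y$ in (3.8) satisfies $2\le y\le K\alpha$, then*

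$$
\bigl|\log(1/R_n)-E\bigr|\le Cy^{d-1}\log y,\qquad\text{where } E\asymp y^d.
$$

*Proof.* By (3.1) and (3.7), $D(y)\le\gamma y^d+Cy^{d-1}$. Lemma 3.1 then bounds $\varepsilon_m$ from above, and Lemma 3.8 bounds it from below. Since $n/(\alpha-1)\le Cy^{d-1}$, Lemma 2.1 transfers both bounds to $R_n$. The estimate $E\asymp y^d$ follows from the integral in (3.8). ∎

**Corollary 3.10.** *Let $d\ge2$ and $k_{\max}\ge\alpha^2/K$. Let $\alpha\to\infty$ and $\tau\to0$ with $\log(1/\tau)=o(\alpha^d)$. Under (3.7),*

$$
n_\tau=(1+o(1))\,d\,\gamma^{1/d}\,\alpha\Bigl(\frac{\log(1/\tau)}{d-1}\Bigr)^{1-1/d}.
$$

*In the plane this reads $n_\tau\sim\alpha\sqrt{(2|\Omega|/\pi)\log(1/\tau)}$. Without (3.7), the same expression is an upper bound for the Dirichlet problem on every bounded open set.*

*Proof.* For $y=o(\alpha)$, (3.8) gives $n\sim d\gamma\alpha y^{d-1}$ and $E\sim(d-1)\gamma y^d$. Eliminate $y$ and apply Theorem 3.9. On an arbitrary bounded open set, Weyl's law gives $D(y)\le(\gamma+o(1))y^d$, which is all that Lemma 3.1 needs. ∎

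Some assumption on multiplicities is necessary. On the unit square, Landau's theorem on sums of two squares [11] gives $\nu(k)=O(k^2/\sqrt{\log k})$. Apply Lemma 3.1 with $y=(\log(1/\tau))^{1/2}(\log\log(1/\tau))^{1/4}$. For $3\le\log(1/\tau)\le\alpha$ this gives

$$
n_\tau=O\bigl(\alpha\,(\log(1/\tau))^{1/2}(\log\log(1/\tau))^{-1/4}\bigr).
$$

At the continuous level, GMRES is thus asymptotically faster on a square than on almost every rectangle of the same area.

## 4 Comparison with numerical experiments.

We ran no new experiments. Table 4.1 compares our formula with the one-dimensional counts in [5, Table 4.1], where $\tau=10^{-3}$. The prediction is the least integer $n$ with $E_{\alpha^*}(n)\ge\log(1/\tau)$. No constant has been fitted.

| $h$ | $\alpha^*$ | Stationary HSS [5] | GMRES with HSS [5] | Prediction |
|---|---|---|---|---|
| 1/25 | 6.29 | 46 | 13 | 14 |
| 1/50 | 8.88 | 63 | 17 | 17 |
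| 1/100 | 12.54 | 91 | 22 | 22 |
| 1/200 | 17.73 | 127 | 28 | 28 |
| 1/400 | 25.07 | 179 | 37 | 37 |
| 1/800 | 35.45 | 252 | 49 | 48 |

*Table 4.1: Published iteration counts and the counts predicted by (3.4).*

The agreement is closer than Theorem 3.5 guarantees, since the prediction ignores the prefactors and the experiments use a random initial guess. At this tolerance, the two-term formula of Corollary 3.6 is $\alpha^*+3.77(\alpha^*)^{1/3}$. Its second term is still about a quarter of the total at $h=1/800$, which accounts for the intermediate slope seen in [5].

The two-dimensional experiment in [5] uses a square, and a right-hand side with a single mode in one direction. It therefore does not test Corollary 3.10.

## 5 Conclusions.

For the model problems studied here, GMRES does not improve the order $h^{-1/2}$ of the optimized HSS iteration. It improves the dependence on the tolerance. In one dimension the factor $\log(1/\tau)$ disappears to leading order. In $d\ge2$ dimensions, under (3.7), it becomes $(\log(1/\tau))^{1-1/d}$, with a constant that depends on the domain only through its volume.

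The sharp lower bound for $d\ge2$ is proved only at the continuous level. For finite difference matrices in those dimensions we have determined only the order in $h$ at fixed tolerance. Variable coefficients, for which the reduction to $2\times2$ blocks fails, remain open, as do inexact inner solves.
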